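# The Exact Regret of Multi-robot Learning and Coverage, and Its Dependence on Team Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—A team of $N$ robots must cover a convex domain whose density it can learn only from noisy measurements at the robots' own positions. We find the leading term of the smallest possible expected regret as the horizon $T$ grows with $N$ fixed. The density is drawn from a Gaussian process, such as a squared-exponential or Matérn process, conditioned to lie between two positive constants. In every dimension the optimal regret is $(2\sigma\,\mathbb E\kappa+o(1))\sqrt T$, where $\sigma$ is the noise level and $\kappa$ is the value of a pricing problem with a multi-marginal transport constraint. One centralized algorithm, which uses global optimization but does not know the kernel, attains this value. If the horizon is unknown, the optimal constant is larger by exactly $\sqrt2$. On an interval, for positive $C^3$ densities and large $N$, we prove that $\kappa$ has order $N^{-5/2}$.**

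## I. INTRODUCTION

Coverage control places robots so that the important parts of a domain lie close to some member of the team [2]. When the density describing importance is unknown, the robots must leave good positions in order to measure it. Regret is the total coverage cost of doing so and of the errors that remain.

Santos, Madhushani, Benevento and Leonard [1] studied this problem without a dedicated sampling agent. Their Theorem 1 states a high-probability regret bound of order $\sqrt{NT\beta^{(T)}\xi^{(T)}}$, where $\beta^{(T)}$ is a confidence parameter and $\xi^{(T)}$ is the information gain of the kernel. It assumes known hyperparameters, a discrete domain, and that Lloyd's algorithm finds a global optimum. The bound grows at least as fast as $\sqrt T\log T$, and no lower bound accompanies it.

We solve the continuous problem formulated in [1] to leading order, for Gaussian priors that satisfy the assumptions of Section III and are conditioned to stay between positive constants.

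- The optimal expected regret is asymptotic to $2\sigma\,\mathbb E\kappa\,\sqrt T$. Neither $\beta^{(T)}$ nor $\xi^{(T)}$ appears, and the same algorithm is optimal for all these priors.
- For policies that do not know $T$, the optimal constant is $2\sqrt2\,\sigma\,\mathbb E\kappa$.
- On an interval, for positive $C^3$ densities and large $N$, the constant has order $\sigma N^{-5/2}$.

All limits in $T$ are taken at fixed $N$. Global minimization of a *known* coverage cost remains a step of our algorithm, and we make no claim of computational efficiency.

The rest of this section reviews earlier work. Section II defines the problem and the constant $\kappa$, and Section III describes the prior. Section IV presents and analyzes the algorithm. Section V studies team size, and Section VI concludes.

### A. Related Work

The guarantees closest to [1] are those of Benevento *et al.* [3] and Du *et al.* [4], which rely on an additional measurement at the most uncertain point. Wei *et al.* obtain $O(T^{2/3}\log^3T)$ regret on graphs against a local benchmark [5] and extend their method to several tasks [6]. Bounds of order $\tilde O(\sqrt T)$ are known for a different, maximum-coverage objective [7], [8]. None of these works identifies the optimal constant. Our proofs do not use their regret bounds or that of [1].

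Describing optimal regret through an allocation problem goes back to Graves and Lai [9], in the logarithmic regime. Colin *et al.* [10] show that exploring first is optimal in an approximate model of finite-horizon adaptive control. The van Trees inequality [13] gives $\sqrt T$ lower bounds in pricing [11], and [12] combines it with the arithmetic–geometric mean inequality to obtain sharp constants in a parametric model. Our lower bound uses the same mechanism. Here, however, the unknown is a function, and the cost of a measurement depends on where all the other robots stand.

Fast rates in quantization are usually proved by assuming a nondegenerate optimum [14], [15]. We derive nondegeneracy from the prior, by a quantitative form of the fact that concave functions are twice differentiable almost everywhere. Smoothness of the coverage cost is studied in [14], [16]. Our local update is a Newton-scaled stochastic approximation [18].

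## II. COVERAGE OF AN UNKNOWN DENSITY

Let $D\subset\mathbb R^n$ be compact and convex, with nonempty interior. For a configuration $x=(x_1,\dots,x_N)\in D^N$, put $\ell_x(q)=\min_i\|q-x_i\|^2$ and
$$
\mathcal H(\phi,x)=\int_D\ell_x\phi,\qquad \mathcal H^*(\phi)=\min_x\mathcal H(\phi,x),\qquad \Delta_\phi(x)=\mathcal H(\phi,x)-\mathcal H^*(\phi).
$$
In round $t$, a possibly randomized policy chooses $x^{(t)}$ from past data and observes
$$
y_i^{(t)}=\phi(x_i^{(t)})+\zeta_i^{(t)},\qquad i=1,\dots,N.
$$
The noises are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ known. As in [1], travel between rounds is not charged, and the regret is
$$
R^{(T)}=\sum_{t=1}^T\Delta_\phi(x^{(t)}).
$$
A policy is *anytime* if it does not depend on $T$.

Let $X$ be the set of configurations of distinct interior points. If $\phi$ is bounded and bounded away from zero, every optimal configuration lies in $X$. Indeed, moving a duplicated robot to a new point lowers the cost, and each optimal position is the centroid of its Voronoi cell.

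Let $g_x(q)\in\mathbb R^{Nn}$ have $i$th block $q-x_i$ if $i$ is the first robot nearest to $q$, and zero blocks otherwise. On $X$ we have $\nabla_x\mathcal H(\phi,x)=-2\int g_x\phi$. Write $d(x,x')$ for the least Euclidean distance between relabelings of $x$ and $x'$, and $\|v\|_A^2=v^\top Av$.

**Definition 1.** *Let $\phi$ be continuous and positive, with an optimal configuration $c=c(\phi)$. The field $\phi$ is regular if*
$$
\lambda(\phi):=\inf_{d(x,c)>0}\frac{\Delta_\phi(x)}{d(x,c)^2}>0 .
$$

For a regular field, $c$ is unique up to labels. The cost is twice differentiable there (Lemma 1), and we set
$$
Q_\phi=\tfrac12\nabla_x^2\mathcal H(\phi,c)\succeq\lambda(\phi)I,\qquad w_\phi(q)=\|g_c(q)\|^2_{Q_\phi^{-1}}.
$$
The function $w_\phi$ measures how much an error in the field at $q$ matters for coverage.

**Definition 2.** *Let $\Delta$ on $D^N$ and $w$ on $D$ be bounded, nonnegative Borel functions. A Borel function $u\ge0$ on $D$ is a price for $\Delta$ if*
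$$
\sum_{i=1}^Nu(x_i)\le\Delta(x)\qquad\text{for all }x\in D^N. \tag{1}
$$
*Let $K(\Delta,w)$ be the supremum of $\int_D\sqrt{uw}$ over all prices. For regular $\phi$, define $\kappa(\phi)=K(\Delta_\phi,w_\phi)$.*

A price charges each measurement without ever charging the team more than its regret. Condition (1) is the dual constraint of multi-marginal optimal transport with cost $\Delta$ [17].

## III. GAUSSIAN PRIOR AND FIELD ESTIMATION

Consider a Gaussian process on $D$ with reproducing kernel Hilbert space $\mathcal F$. Since densities are positive, we take the prior $\Pi$ to be its law conditioned on a Borel event $\mathcal O\subset C(D)$ of positive probability.

**Assumptions.**

**(B1)** *The sample paths are almost surely $\alpha$-Hölder for some $\alpha>0$, and $\mathcal F\cap C^1(D)$ is dense in $C^1(D)$.*

**(B2)** *There are $0<a<b$ such that $a\le\phi\le b$ for all $\phi\in\mathcal O$. Moreover, $\mathcal O$ meets every translate of a finite-dimensional subspace of $\mathcal F$ in a relatively open set.*

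Squared-exponential and Matérn kernels with a Hölder mean satisfy (B1). Their spectral densities are positive and continuous, so $\mathcal F$ contains the restrictions of all band-limited Schwartz functions. The event $\{a<\phi<b\}$ satisfies (B2). If the paths are $C^3$, then $\mathcal F\subset C^3$, and we may also impose $\|\phi\|_{C^3}<b'$.

We use three standard facts about the unconditioned process [19].

- For each finite-dimensional $E\subset\mathcal F$, it is the sum of a nondegenerate Gaussian vector in $E$ and an independent remainder.
- Its Hölder seminorm has Gaussian tails (Fernique's theorem).
- Since $\mathcal F$ is dense in $C(D)$, every open ball of $C(D)$ has positive probability.

The robots need only a crude *pilot estimate* of the whole field. Given $T\ge3$, put $r_T=1/\log T$ and $\eta=T^{-1/(8n)}$. Measure each point of a maximal $\eta$-separated subset of $D$ exactly $\lceil T^{1/8}\rceil$ times. Interpolate the averages by a continuous partition of unity subordinate to the balls of radius $2\eta$, and call the result $\tilde\phi$.

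This takes $O(T^{1/4})$ rounds. The error is at most $(2\eta)^\alpha$ times the Hölder seminorm of $\phi$, plus the largest noise average. Gaussian tail bounds therefore give
$$
\mathbb P\big(\|\tilde\phi-\phi\|_\infty>r_T/3\big)=O(T^{-2}), \tag{2}
$$
both under $\Pi$ and for each fixed Hölder field.

## IV. ALGORITHM

The algorithm, Priced Exploration Coverage (PEC), uses the pilot estimate to plan its exploration. If the estimate cannot certify the plan, it uses a fallback. Ties are broken measurably throughout.

### A. Priced Exploration and Coverage

*1) The plan.* Take a regular estimate $\tilde\phi$ and a radius $r\le1$. Put $\tilde c=c(\tilde\phi)$, $\tilde Q=Q_{\tilde\phi}$ and
$$
B=\{z:\|z-\tilde c\|_{\tilde Q}\le\sqrt r\}.
$$
Call $f\in C(D)$ *plausible* if $\|f-\tilde\phi\|_\infty\le r$. Partition $D$ into finitely many Borel cells of positive volume and diameter at most $r$. A *box* is a product of $N$ cells. Define two positive step functions:

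- On each box, $\bar\Delta$ is the supremum of $\Delta_f$ over that box and all plausible $f$.
- On each cell, $\bar w$ is the supremum of $\|g_z(q)\|^2_{\tilde Q^{-1}}$ over $q$ in that cell and $z\in B$.

For a finite measure $\nu$ on $D^N$ that is uniform on each box, let $|\nu|$ be its mass and $\Lambda$ the sum of its $N$ marginal densities. Choose $\nu$ to minimize
$$
\int\bar\Delta\,d\nu+\int_D\bar w/\Lambda . \tag{3}
$$
This is a coercive convex program in finitely many variables. Put
$$
\bar\kappa=\int\bar\Delta\,d\nu,\qquad \Sigma=(\sigma^2+Nr^2)\,|\nu|\,\bar\kappa .
$$
The plan is *accepted* if $\tilde\phi$ is regular, $B\subset X$, $4r\le\Sigma$, and every plausible $f$ has an optimal configuration in $B$ and satisfies
$$
(1-\theta)\tilde Q\preceq\tfrac12\nabla_x^2\mathcal H(f,z)\preceq(1+\theta)\tilde Q\qquad(z\in B) \tag{4}
$$
with $\theta=1/4$.

An accepted plan starts from $z_0=\tilde c$. In its $k$th *exploration step*, the team moves to a random configuration $x\sim\nu/|\nu|$, measures $y$, and sets
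$$
z_k=\operatorname{Proj}_B\Big(z_{k-1}+\tfrac1k\tilde Q^{-1}\hat G(z_{k-1})\Big),\qquad
\hat G(z)=\int g_z\tilde\phi+|\nu|\sum_i\frac{g_z(x_i)\,(y_i-\tilde\phi(x_i))}{\Lambda(x_i)} .
$$
The projection is in the $\tilde Q$-norm. A positive nondecreasing schedule $\gamma$ controls the timing. In its $t$th round the plan explores if it has made fewer than $|\nu|\gamma(t)$ exploration steps. Otherwise the team stands at the current $z_k$.

*2) The fallback.* In each round, place the robots independently and uniformly in $D$. After $m=1,2,4,\dots$ rounds, use the $mN$ samples $(q_s,y_s)$ to form
$$
\hat{\mathcal H}_m(x)=\frac{|D|}{mN}\sum_sy_s\,\ell_x(q_s).
$$
Let $\hat c_m$ minimize it, and put $\hat\Delta_m=\hat{\mathcal H}_m-\hat{\mathcal H}_m(\hat c_m)$. Let $L_m$ be the least $L\ge0$ such that
$$
d(x,\hat c_m)^2\le L\hat\Delta_m(x)+L^2/m\qquad\text{for all }x. \tag{5}
$$
For horizon $T$, stop at the first such $m$ with $m^2\ge L_mT$, and stay at $\hat c_m$.

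> **Algorithm 1: Priced Exploration Coverage (PEC)**
>
> **Input:** $D$, $N$, $\sigma$, $T$.
> 1. Compute the pilot estimate $\tilde\phi$.
> 2. If the plan for $(\tilde\phi,r_T)$ is accepted, run it with $\gamma(t)=\sigma\sqrt T$.
> 3. Otherwise run the fallback with horizon $T$.

*3) Unknown horizon.* Work in stages $j=j_0,j_0+1,\dots$ of length $2^j$. Stage $j$ begins with a fresh pilot estimate $\tilde\phi_j$ for horizon $2^j$, with radius $\rho_j=r_{2^j}$.

If a plan built in stage $i$ is running and $\|\tilde\phi_j-\tilde\phi_i\|_\infty\le2\rho_i/3$, it continues. Otherwise the team starts the plan for $(\tilde\phi_j,\rho_j)$ if that plan is accepted, and runs the fallback for this stage if it is not. Each plan uses $\gamma(t)=\sigma\sqrt{2t}$ on its own clock.

### B. Theoretical Results

In this section, $C$ denotes constants depending only on $D,N,\sigma$ and the prior. In statements about a fixed field $\phi\le b$, they depend only on $D,N,\sigma,b$.

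**Lemma 1.** *For $f\in C(D)$, the cost $\mathcal H(f,\cdot)$ is $C^2$ on $X$, and its Hessian is jointly continuous in $(f,x)$. The regular fields form an open subset of $C(D)$. On this set, with locally consistent labels, $c(\phi)$ is $C^1$, with derivative $h\mapsto Q_\phi^{-1}\int g_ch$.*

*Proof.* The $i$th block of the gradient is the integral of $-2(q-x_i)f(q)$ over the part of $D$ cut out by $N-1$ bisectors. These hyperplanes are distinct and meet the interior of $D$. Each therefore meets $\partial D$ and the other bisectors in a set of zero surface measure.

Write one bisector as a graph. By Fubini's theorem and dominated convergence, the partial derivatives with respect to its coefficients are integrals over the corresponding facet. They are continuous in all the coefficients, and bounded and linear in $f$. This proves the first claim.

Let $\phi$ be regular and $f$ close to $\phi$. Then $\Delta_f$ is bounded away from zero outside small balls around the relabelings of $c$, and the Hessian is uniformly positive definite inside them. Hence $f$ is regular. The implicit function theorem applied to $\int g_xf=0$ gives the derivative. ∎

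**Lemma 2.** *If $\Delta\le\Delta'+\tau$ with $\tau\ge0$, and $u$ is a price for $\Delta$, then $(u-\tau)_+$ is a price for $\Delta'$. Consequently,*
$$
K(\Delta,w)\le K(\Delta',w')+\sqrt\tau\int\sqrt{w'}+\sqrt{\sup\Delta}\int\big|\sqrt w-\sqrt{w'}\big|. \tag{6}
$$
*On regular fields, $\kappa$ is continuous and $0<\kappa\le C\lambda^{-1/2}$. Continuous prices suffice in its definition.*

*Proof.* The sum $\sum_i(u(x_i)-\tau)_+$ is either zero or at most $\Delta(x)-\tau$. This gives the first claim. Inequality (6) follows from $u\le\sup\Delta$ and $\sqrt u\le\sqrt{(u-\tau)_+}+\sqrt\tau$.

By Lemma 1, $\Delta_f\to\Delta_\phi$ uniformly and $w_f\to w_\phi$ boundedly almost everywhere as $f\to\phi$. So (6) gives continuity. The function $\lambda\ell_c$ is a price, so $\kappa>0$. The upper bound follows from $w_\phi\le C/\lambda$.

Finally, $|\Delta_\phi(x)-\Delta_\phi(x')|\le L\sum_i\|x_i-x_i'\|$ for some $L$. Thus any price $u$ lies below the Lipschitz price $q\mapsto\sup_{q'}\big(u(q')-L\|q-q'\|\big)$. ∎

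**Lemma 3.** *Under (B1) and (B2), $\Pi(\lambda(\phi)<s)\le Cs$ for all $s>0$. In particular, almost every field is regular and $\mathbb E\lambda^{-1/2}<\infty$.*

*Proof.* Let $\mathcal C$ be the set of optimal configurations of measurable fields with values in $[a,b]$. These fields form a weak-* compact set, so $\mathcal C$ is a compact subset of $X$. Choose unit vectors $h_1,h_2,\dots$ of $\mathcal F$ whose span is dense in $C(D)$. We claim that, for some $J$,
$$
\max_{j\le J}\Big|\int(\ell_x-\ell_c)h_j\Big|\ge\frac{d(x,c)}J\qquad(x\in D^N,\ c\in\mathcal C). \tag{7}
$$
Otherwise choose a violating pair $(x^J,c^J)$ for each $J$, labeled so that $\|x^J-c^J\|=d(x^J,c^J)=:d_J>0$. Along a subsequence, $x^J\to x$, $c^J\to c\in\mathcal C$, and $(x^J-c^J)/d_J$ tends to a unit vector $v$.

Density gives $\ell_x=\ell_c$. Since $c$ has $N$ distinct points, $x$ is a relabeling of $c$, so $d_J\to0$. Then $(\ell_{x^J}-\ell_{c^J})/d_J\to-2g_c\cdot v$ boundedly almost everywhere. Density now gives $g_c\cdot v=0$ almost everywhere. Every Voronoi cell of $c$ has interior, so $v=0$, a contradiction.

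Suppose that $\phi\in\mathcal O$ and $\lambda(\phi)<s$. Choose $x$ with $\Delta_\phi(x)<sd^2$, where $d=d(x,c)>0$. By (7), some $h=\pm h_j$ with $j\le J$ satisfies $\int(\ell_c-\ell_x)h\ge d/J$. Use the configuration $x$ for $\phi+th$ and $c$ for $\phi-th$. With $t=2Jsd$, this gives
$$
2\mathcal H^*(\phi)-\mathcal H^*(\phi+th)-\mathcal H^*(\phi-th)\ge\frac{td}J-sd^2=\frac{t^2}{4J^2s}. \tag{8}
$$

Write the unconditioned process as $\phi'+\xi h_j$, with $\xi$ standard normal and independent of $\phi'$. The function $\xi\mapsto-\mathcal H^*(\phi'+\xi h_j)$ is convex and $C$-Lipschitz. Its second derivative is therefore a measure $\mu$ of mass at most $2C$.

The left side of (8) is at most $t\mu((\xi-t,\xi+t))$. So the Hardy–Littlewood maximal function of $\mu$ is at least $1/(8J^2s)$ at $\xi$. By the weak-type maximal inequality, such $\xi$ form a set of Lebesgue measure at most $Cs$. Sum over $j\le J$ and divide by the probability of $\mathcal O$. ∎

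**Lemma 4.** *For a regular field $\phi\le b$ and any $T\ge1$, the fallback has expected regret at most $C\sqrt{T/\lambda(\phi)}$.*

*Proof.* Let $Z_m$ be the larger of $2$ and $\sqrt m$ times the Lipschitz constant of $\hat{\mathcal H}_m-\mathcal H(\phi,\cdot)$. Off a closed null set of configurations, the gradient of this difference is continuous and equals $-2|D|$ times the centered empirical average of $y\,g_x(q)$.

Each coordinate of $y\,g_x(q)$ ranges over a VC-subgraph class, because its subgraph is semialgebraic of bounded complexity. The class has envelope $|y|\operatorname{diam}D$. For a countable VC-subgraph class, the fourth moment of the supremum of the normalized empirical process is at most a constant times that of the envelope [20, Theorems 2.6.7 and 2.14.1]. Rational configurations suffice, so $\mathbb EZ_m^4\le C$.

Put $s=Z_m/\sqrt m$ and drop the index $m$. Both costs ignore labels, so their difference is $s$-Lipschitz for $d$. Hence $\lambda d(\hat c,c)^2\le\Delta_\phi(\hat c)\le s\,d(\hat c,c)$, and $d(\hat c,c)\le s/\lambda$. Also
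$$
\hat\Delta(x)\ge\lambda d(x,c)^2-s\,d(x,c)\ge\tfrac\lambda2d(x,c)^2-\tfrac{s^2}{2\lambda}.
$$
Together these give $d(x,\hat c)^2\le4\hat\Delta(x)/\lambda+4s^2/\lambda^2$, so $L\le2Z/\lambda$. On the other hand, (5) at $x=c$ gives
$$
\Delta_\phi(\hat c)\le-\hat\Delta(c)+s\sqrt{L\hat\Delta(c)}+\frac{sL}{\sqrt m}\le\Big(\frac{Z^2}4+Z\Big)\frac Lm\le\frac{Z^2L}m .
$$

Define the stopping rule on an infinite sample sequence. If it stops at $m$, the regret is at most $(C+Z_m^2)m$, even when $m>T$. Put $m_*=\sqrt{T/\lambda}$, which is at least $1/C$. Reaching $m\ge2$ requires $Z_{m/2}>m^2/(8m_*^2)$, an event of probability at most $C(m_*/m)^8$. By Cauchy–Schwarz, the expected regret is at most
$$
C\sum_{m=1,2,4,\dots}m\min\{1,(m_*/m)^4\}\le Cm_*. \qquad\blacksquare
$$

**Lemma 5.** *Let $\phi\le b$ be regular and $\|\tilde\phi-\phi\|_\infty\le r\le1$. If the plan is accepted, its expected regret over $T$ rounds is at most*
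$$
C+\chi\Big(\gamma(T)+\sigma^2\sum_{t\le T}\frac1{\gamma(t)}\Big), \tag{9}
$$
*where $\chi=\chi(\phi,\tilde\phi,r)\le C\lambda(\phi)^{-1/2}$. For fixed $\phi$, as $r\to0$, the plan is eventually accepted and $\chi\le\kappa(\phi)+o(1)$, uniformly over these $\tilde\phi$.*

*Proof.* Put $u=\bar w/\Lambda^2$. Differentiating (3) in the mass of each box shows that $\sum_iu(x_i)\le\bar\Delta(x)$, with equality on boxes of positive mass. Integrating against $\nu$ gives
$$
\bar\kappa=\int u\Lambda=\int\bar w/\Lambda=\int\sqrt{u\bar w}\le K(\bar\Delta,\bar w). \tag{10}
$$

For $z\in B$, the estimate $\hat G(z)$ has mean $\int g_z\phi$. Its variance in the $\tilde Q^{-1}$-norm is at most $(\sigma^2+Nr^2)|\nu|\int\bar w/\Lambda=\Sigma$. Here the noise contributes $\sigma^2$ by independence, and the pilot error contributes $Nr^2$ by Cauchy–Schwarz.

Let $\theta\le1/4$ be the least value for which (4) holds with $f=\phi$. Label $c$ so that $c\in B$, and put $e_k=\mathbb E\|z_k-c\|_{\tilde Q}^2$. Then $e_1\le4r\le\Sigma$.

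We have $\int g_z\phi=-\bar Q(z-c)$, where $\bar Q$ is an average of matrices satisfying (4). Projection is nonexpansive, so for $k\ge2$,
$$
e_k\le\Big(1-\frac{1-\theta}k\Big)^2e_{k-1}+\frac\Sigma{k^2}.
$$
Since $(k-1+\theta)^2\le(k-1)(k-1+3\theta)$, induction gives $ke_k\le\Sigma/(1-3\theta)$.

There are at most $|\nu|\gamma(T)+1$ exploration steps, each with expected regret at most $\bar\kappa/|\nu|\le C$. In any other round $t$ we have $k\ge|\nu|\gamma(t)$, and the expected regret is at most $(1+\theta)e_k$. This proves (9) with
$$
\chi=\bar\kappa\,\frac{1+\theta}{1-3\theta}\Big(1+\frac{Nr^2}{\sigma^2}\Big).
$$
By (4), $\tilde Q\succeq\frac45Q_\phi\succeq\frac45\lambda I$. Hence $\bar w\le C/\lambda$, and (10) gives $\chi\le C\lambda^{-1/2}$.

Now let $r\to0$. By Lemma 1, every plausible field is regular and has an optimum within $O(r)$ of $\tilde c$, hence in $B$. The set $B$ shrinks to $c$, and (4) holds for all plausible fields with a tolerance tending to zero.

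Furthermore, $\bar\Delta\to\Delta_\phi$ uniformly and $\bar w\to w_\phi$ boundedly almost everywhere. Since $\int\Lambda=N|\nu|$, Cauchy–Schwarz gives $\Sigma\ge\sigma^2(\int\sqrt{\bar w})^2/N$, which stays bounded away from zero. So the plan is accepted, and (6) and (10) give $\chi\le\kappa(\phi)+o(1)$. ∎

The next lemma splits the regret of any policy into a part that buys information and a part that pays for estimation error.

**Lemma 6.** *Assume (B1). Let $\phi_0$ be regular, $0<\epsilon<1$, and $\kappa_0=(\kappa(\phi_0)-2\epsilon)_+$. There are an open neighborhood $\mathcal U$ of $\phi_0$, consisting of regular fields with $\kappa\le\kappa(\phi_0)+\epsilon$, and a finite-dimensional $E\subset\mathcal F$, with the following property.*

*Let $\phi$ have a density $\pi$ on a translate of $E$, where $\pi$ is the square of a $C^1$ function with compact support in $\mathcal U$. Then there is a finite $I_0$, independent of the policy and horizon, such that every policy admits numbers $M_t\ge0$ and nondecreasing $I_t\ge0$, for $t\ge1$, with*
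$$
M_t(I_t+I_0)\ge\sigma^2\kappa_0^2,\qquad \sum_{s=1}^tM_s+I_t\le(1+2\epsilon)\,\mathbb ER^{(t)}. \tag{11}
$$

*Proof.* Write $c^0=c(\phi_0)$, $Q_0=Q_{\phi_0}$ and $\psi=Q_0^{-1/2}g_{c^0}$, so that $\|\psi\|^2=w_{\phi_0}$. We shrink $\mathcal U$ finitely many times below.

*Step 1: a perturbation paid for by regret.* Take a nearly optimal continuous price $u$ for $\Delta_{\phi_0}$ and a small $\tau>0$. Approximating $\sqrt{(u-\tau)_+}\,\psi/\|\psi\|$ in $L^1$ gives a smooth $f:D\to\mathbb R^{Nn}$ with
$$
\|f\|^2\le(u-\tau)_+,\qquad\int f\cdot\psi>\kappa(\phi_0)-\epsilon .
$$
By Lemma 2, $\sum_i\|f(x_i)\|^2\le\Delta_\phi(x)$ for all $x$ and all $\phi\in\mathcal U$.

Since $u(c_i^0)=0$, the function $f$ vanishes on balls of some radius $\rho$ around the points $c_i^0$. Call $x$ *near* if $d(x,c^0)\le\rho$, and *far* otherwise. Let $\tilde x$ be the relabeling of $x$ closest to $c^0$ if $x$ is near, and put $\tilde x=c^0$ if $x$ is far.

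Choose $\rho$ small and then shrink $\mathcal U$. By Lemma 1, there is $\Delta_0>0$ such that, for all $\phi\in\mathcal U$, we have $\|c(\phi)-c^0\|<\rho$, far configurations have $\Delta_\phi\ge\Delta_0$, and
$$
\|\tilde x-c(\phi)\|_{Q_0}^2\le\begin{cases}(1+\epsilon)\Delta_\phi(x),&x\text{ near},\\ \epsilon\Delta_\phi(x),&x\text{ far}.\end{cases} \tag{12}
$$
The first case uses continuity of the Hessian. The second holds once $\|c(\phi)-c^0\|_{Q_0}^2\le\epsilon\Delta_0$.

*Step 2: moving the perturbation into $\mathcal F$.* By (B1), choose $\varphi_1,\dots,\varphi_N\in\mathcal F\cap C^1$ with $\varphi_i(c_j^0)=\delta_{ij}$. Then choose $h^0\in(\mathcal F\cap C^1)^{Nn}$ close to $f$ in $C^1$. Let $E$ be spanned by the $\varphi_i$ and the components of $h^0$.

For $\phi\in\mathcal U$, define
$$
h_\phi=h^0-\sum_i\varphi_i\,p_i(\phi),
$$
where the vectors $p_i(\phi)\in\mathbb R^{Nn}$ are determined by $h_\phi(c_j(\phi))=0$ for all $j$. This linear system is uniformly invertible for small $\mathcal U$, and its solution is $C^1$ in $\phi$.

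Since $f(c_j(\phi))=0$, the choice of $h^0$ makes $\|h_\phi-f\|_{C^1}$ smaller than any prescribed $\eta$, uniformly on $\mathcal U$. For near $x$, this gives $\sum_i\|h_\phi(x_i)\|^2\le\eta^2\|\tilde x-c(\phi)\|^2$. For far $x$, the same sum is at most $(\sqrt{\Delta_\phi(x)}+\eta\sqrt N)^2$. Thus, for small $\eta$,
$$
\sum_i\|h_\phi(x_i)\|^2\le\begin{cases}\epsilon\Delta_\phi(x),&x\text{ near},\\ (1+\epsilon)\Delta_\phi(x),&x\text{ far}.\end{cases} \tag{13}
$$

Put $\vartheta(\phi)=Q_0^{1/2}c(\phi)$, and let $\partial_h$ denote differentiation in the direction $h$. By Lemma 1, for small $\eta$ and $\mathcal U$,
$$
\sum_j\partial_{h_{\phi,j}}\vartheta_j(\phi)=\int h_\phi\cdot Q_0^{1/2}Q_\phi^{-1}g_{c(\phi)}\ge\kappa(\phi_0)-2\epsilon. \tag{14}
$$

*Step 3: the van Trees argument.* Define
$$
M_t=\mathbb E\|\tilde x^{(t)}-c(\phi)\|_{Q_0}^2,\qquad I_t=\mathbb E\sum_{s\le t}\sum_i\|h_\phi(x_i^{(s)})\|^2 .
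$$
Adding (12) and (13) gives the second inequality in (11).

Condition on the policy's random seed, and let $P_\phi$ be the likelihood of the first $t$ rounds. Each $\phi\mapsto h_{\phi,j}$ is a $C^1$ vector field on the translate of $E$. Define the score
$$
U_j=\frac{\operatorname{div}(\pi P_\phi h_{\phi,j})}{\pi P_\phi}
=\frac1{\sigma^2}\sum_{s\le t}\sum_ih_{\phi,j}(x_i^{(s)})\,\zeta_i^{(s)}+\frac{\operatorname{div}(\pi h_{\phi,j})}\pi .
$$
Given $\phi$, the noise terms are martingale differences. Hence $\mathbb E\|U\|^2=(I_t+I_0)/\sigma^2$, where
$$
I_0=\sigma^2\sum_j\int\frac{(\operatorname{div}(\pi h_{\phi,j}))^2}\pi .
$$
This is finite by the assumption on $\pi$.

The statistic $\tilde x^{(t)}$ depends on the data and seed only. Integration by parts in $\phi$ therefore shows that $\mathbb E[(Q_0^{1/2}\tilde x^{(t)}-\vartheta)\cdot U]$ equals the expectation of the left side of (14). Cauchy–Schwarz gives the first inequality in (11). ∎

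We can now state the main result.

**Theorem 1.** *Assume (B1) and (B2), and fix $D$, $N$ and $\sigma$. Then $0<\mathbb E\kappa<\infty$, and the following hold.*

*(i) With known horizon,*
$$
\lim_{T\to\infty}\ \inf_{\text{policies}}\frac{\mathbb ER^{(T)}}{\sqrt T}=2\sigma\,\mathbb E\kappa,
$$
*and PEC attains this limit.*

*(ii) With unknown horizon,*
$$
\inf_{\text{anytime policies}}\ \limsup_{T\to\infty}\frac{\mathbb ER^{(T)}}{\sqrt T}=2\sqrt2\,\sigma\,\mathbb E\kappa,
$$
*and the staged algorithm approaches this value as $j_0\to\infty$.*

*(iii) For every fixed regular Hölder field $\phi$, PEC satisfies*
$$
\limsup_{T\to\infty}\frac{\mathbb E_\phi R^{(T)}}{\sqrt T}\le2\sigma\kappa(\phi).
$$
*For every neighborhood $\mathcal W$ of $\phi$ in $C(D)$,*
$$
\liminf_{T\to\infty}\ \inf_{\text{policies}}\ \sup_{f\in\mathcal W}\frac{\mathbb E_fR^{(T)}}{\sqrt T}\ge2\sigma\kappa(\phi).
$$

*Proof.* Lemmas 2 and 3 give $0<\mathbb E\kappa<\infty$.

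*Upper bound, known horizon.* By (2), the pilot and its failures contribute $O(T^{1/4})$ expected regret. Given $\phi$ and a successful pilot, Lemmas 4 and 5 bound the remaining expected regret by $C\sqrt{T/\lambda(\phi)}$.

For fixed regular $\phi$ and large $T$, every successful pilot leads to an accepted plan. Then (9) is at most $(2\sigma\kappa(\phi)+o(1))\sqrt T$. This proves the upper bound in (iii). Since $\lambda^{-1/2}$ is integrable, the reverse Fatou lemma gives the upper bound in (i).

*Upper bound, unknown horizon.* Condition on $\phi$ and on all pilot data, which determine when plans start and stop. Let $J$ be the last stage with $\|\tilde\phi_J-\phi\|_\infty>\rho_J/3$, or $0$ if there is none. By (2), $\mathbb E2^J<\infty$.

A plan built in stage $i$ and running after stage $J$ satisfies $\|\tilde\phi_i-\phi\|_\infty\le\rho_i$, so Lemma 5 applies to it. A plan built after stage $J$ is never discarded. Thus at most two plans run after stage $J$. Since acceptance eventually holds, one plan runs forever.

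For $\gamma(t)=\sigma\sqrt{2t}$, the bound (9) is at most $C+2\sqrt2\sigma\chi\sqrt T$. Summing the pilot and fallback costs over stages, the conditional expected regret is at most $C2^J+C\sqrt{T/\lambda}$ for $T\ge2^{j_0}$. After division by $\sqrt T$, its limit superior is at most $2\sqrt2\sigma\chi$, where $\chi$ belongs to the final plan.

That plan has radius at most $\rho_{j_0}$. Apply the reverse Fatou lemma as $T\to\infty$, and again as $j_0\to\infty$, using Lemma 5.

*Lower bounds.* First take a prior $\pi$ as in Lemma 6. By (11) and the arithmetic–geometric mean inequality,
$$
(1+2\epsilon)\,\mathbb ER^{(T)}\ge\frac{T\sigma^2\kappa_0^2}{I_T+I_0}+I_T\ge2\sigma\kappa_0\sqrt T-I_0. \tag{15}
$$
For an anytime policy, use $\sum_{t=s}^Tt^{-3/2}\ge2(s^{-1/2}-T^{-1/2})$ to obtain
$$
\begin{aligned}
(1+2\epsilon)\sum_{t\le T}\frac{\mathbb ER^{(t)}}{t^{3/2}}
&\ge\sum_{t\le T}\Big[\frac{2(1-\sqrt{t/T})\,M_t}{t^{1/2}}+\frac{I_t+I_0}{t^{3/2}}\Big]-O(1)\\
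&\ge2\sqrt2\,\sigma\kappa_0\sum_{t\le T}\frac{1-\sqrt{t/T}}t-O(1)\\
&=2\sqrt2\,\sigma\kappa_0\log T-O(1).
\end{aligned} \tag{16}
$$

We transfer these bounds to $\Pi$. The regular fields form an open subset of a separable metric space. Cover it by countably many neighborhoods from Lemma 6, and take a subordinate continuous partition of unity.

Fix one weight $\omega$, with its neighborhood $\mathcal U$ and subspace $E$. Condition the Gaussian process on its remainder independent of $E$. By (B2), the product of $\omega\mathbf 1_{\mathcal O}$ and the conditional Gaussian density is continuous on a relatively open subset of $\mathcal U$ and zero elsewhere. It therefore lies above squares of compactly supported $C^1$ functions whose integrals approach its own.

Normalize these squares, apply (15), and use Fatou's lemma over the remainder. For any sequence of policies, this yields
$$
\liminf_{T\to\infty}\frac{\mathbb E[\omega R^{(T)}]}{\sqrt T}\ge\frac{2\sigma}{1+2\epsilon}\,\mathbb E[\omega(\kappa-3\epsilon)].
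$$
Sum over the weights, again by Fatou's lemma, and let $\epsilon\to0$. This proves (i).

The same argument applied to (16) gives
$$
\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{\mathbb ER^{(t)}}{t^{3/2}}\ge2\sqrt2\,\sigma\,\mathbb E\kappa .
$$
The left side is at most $\limsup_T\mathbb ER^{(T)}/\sqrt T$, which proves (ii).

For the lower bound in (iii), apply (i) to a squared-exponential process conditioned on a small open ball around $\phi$. Shrink the ball and use the continuity of $\kappa$. ∎

**Remark 1.** *By Markov's inequality, for each fixed $\delta$, PEC has regret at most $(2\sigma\mathbb E\kappa+o(1))\sqrt T/\delta$ with probability at least $1-\delta$. The factor $\sqrt{\beta^{(T)}\xi^{(T)}}$ of [1] is absent, although the dependence on $\delta$ is weaker. The kernel affects the optimal constant only through the distribution of $\kappa(\phi)$. Knowing it gives the robots no advantage to leading order.*

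## V. DEPENDENCE ON TEAM SIZE

For one robot in any dimension, $\Delta_\phi(x)=m\|x-c\|^2$ and $w_\phi(q)=\|q-c\|^2/m$, where $m=\int\phi$. The best price is $\Delta_\phi$ itself, so
$$
\kappa(\phi)=\int_D\|q-c\|^2\,dq .
$$
For larger teams, constraint (1) couples the robots. On an interval we can determine the effect.

**Theorem 2.** *Let $D=[0,1]$, $0<a\le\phi\le b$ and $\|\phi\|_{C^3}\le b'$. There are $N_0$ and $C$, depending only on $a,b,b'$, such that for all $N\ge N_0$ the field is regular and*
$$
C^{-1}N^{-5/2}\le\kappa(\phi)\le CN^{-5/2}.
$$
*In particular, if a prior satisfying (B1) and (B2) is supported on such fields, both optimal Bayesian constants in Theorem 1 have order $\sigma N^{-5/2}$.*

*Proof.* Constants in this proof depend only on $a,b,b'$, and $N$ is large. Put $h=1/N$.

*Step 1: coordinates.* Multiplying $\phi$ by a constant does not change $\kappa$, so assume $\int_0^1\phi^{1/3}=1$. Sort the robots and use the classical companding coordinates [21],
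$$
s_i=\Phi(x_i),\qquad\Phi(q)=\int_0^q\phi^{1/3}.
$$
Define the gaps $\delta_i=s_{i+1}-s_i$ for $0<i<N$, together with $\delta_0=2s_1$ and $\delta_N=2(1-s_N)$. Put $\omega_0=\omega_N=\frac12$ and $\omega_i=1$ otherwise. Then $\sum\omega_i=N$ and $\sum\omega_i\delta_i=1$.

Splitting the cost at the robots gives $12\mathcal H=\sum_i\omega_i\delta_i^3P_i$. For $0<i<N$,
$$
P_i=\frac{12\int_0^1\min(t,1-t)^2\,\phi(x_i+t(x_{i+1}-x_i))\,dt}{\big(\int_0^1\phi^{1/3}(x_i+t(x_{i+1}-x_i))\,dt\big)^3}.
$$
At the two ends, the analogous formula has weight $3(1-t)^2$, with $t$ running from the boundary to the robot.

Each $P_i$ is a $C^3$ function of the adjacent coordinates, is at least $a/b$, and equals $1$ when $\delta_i=0$. So $P_i=1+\delta_iS_i$, with $S_i$ bounded in $C^2$. For interior gaps, symmetry in the two endpoints also gives $|P_i-1|\le C\delta_i^2$. Expanding the cubes,
$$
12\mathcal H=h^2+\sum_i\omega_i(\delta_i-h)^2(\delta_i+2h)+\sum_i\omega_i\delta_i^3(P_i-1). \tag{17}
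$$

*Step 2: location of the optimum.* Equal gaps give $12\mathcal H^*\le h^2+Ch^4$. If $\Delta_\phi(x)\le h^3$, then all gaps are $O(h^{2/3})$, so $|P_i-1|\le1/8$.

In the last sum of (17), each term with $\delta_i\ge2h$ is then at most half the corresponding term of the first sum in absolute value. The other terms total $O(h^4)$. Hence
$$
h\sum_i\omega_i(\delta_i-h)^2\le12\Delta_\phi(x)+Ch^4 .
$$
Every optimum therefore has $\delta_i=h+O(h^{3/2})$. Moreover, $\Delta_\phi\ge h^3/C$ outside the set
$$
\Omega=\{s:\ h/2\le\delta_i\le2h\text{ for all }i\},
$$
which is convex in $s$.

*Step 3: curvature.* For a displacement $v$ of $s$, let $\dot\delta_i$ be the change in gap $i$, and put
$$
\mathcal E(v)=\sum_i\omega_i\dot\delta_i^2=2v_1^2+\sum_{i=1}^{N-1}(v_{i+1}-v_i)^2+2v_N^2 .
$$
Minimizing $\mathcal E$ separately on the two sides of $i$ gives
$$
\max_{v\ne0}\frac{v_i^2}{\mathcal E(v)}=\frac{(i-\frac12)(N-i+\frac12)}N\asymp j(i),\qquad j(i):=\min(i,N+1-i). \tag{18}
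$$
In particular, $\|v\|_\infty^2\le N\mathcal E(v)$.

On $\Omega$, the second derivative of $\sum\omega_i\delta_i^3$ along $v$ is $6\sum\omega_i\delta_i\dot\delta_i^2\asymp h\mathcal E(v)$. That of $\sum\omega_i\delta_i^4S_i$ is bounded in absolute value by
$$
C\sum_i\big(h^2\dot\delta_i^2+h^3|\dot\delta_i|\,\|v\|_\infty+h^4\|v\|_\infty^2\big)\le Ch^2\mathcal E(v).
$$
Thus, with $s^*$ the optimum,
$$
\Delta_\phi\asymp h\,\mathcal E(s-s^*)\qquad\text{on }\Omega. \tag{19}
$$
Together with Step 2, this shows that $\phi$ is regular.

Returning to $x$ multiplies the Hessian at $c$ on both sides by a diagonal matrix with entries of order one. So (18) gives $(Q_\phi^{-1})_{ii}\asymp Nj(i)$. On the $i$th optimal cell, whose length has order $h$, we obtain
$$
w_\phi(q)\asymp Nj(i)\,(q-c_i)^2. \tag{20}
$$

*Step 4: lower bound.* Take $u=\epsilon h^3\ell_c$ with a small constant $\epsilon$. On $\Omega$,
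$$
\sum_iu(x_i)\le C\epsilon h^3\|s-s^*\|^2\le C\epsilon h\,\mathcal E(s-s^*)\le\Delta_\phi(x).
$$
Outside $\Omega$, the sum is at most $C\epsilon h^4\le\Delta_\phi(x)$. So $u$ is a price, and (20) gives
$$
\kappa\ge C^{-1}h^{3/2}\sum_i\sqrt{Nj(i)}\,h^3\ge C^{-1}N^{-5/2}.
$$

*Step 5: upper bound.* Let $u$ be any price. Moving one robot within its cell costs at most $Ch^3$, so $u\le Ch^3$. The six cells with $j(i)<4$ therefore contribute $O(h^3)$ to $\int\sqrt{uw_\phi}$.

For $m=4,8,16,\dots\le N$, let $D_m$ be the union of the cells with $m\le j(i)<2m$. Displace the whole team from $s^*$ by
$$
v_i=t\min\{1,j(i)/m\},\qquad|t|\le0.6h .
$$
Each gap changes by at most $0.3h$, so these configurations lie in $\Omega$. Since $\mathcal E(v)\le4t^2/m$, their regret is at most $Ch^3/m$ by (19).

As $t$ varies, every robot with $j(i)\ge m$ sweeps its entire cell. Integrating (1) in $t$ gives $\int_{D_m}u\le Ch^4/m$. By (20), $\int_{D_m}w_\phi\le Cm^2h^2$. Cauchy–Schwarz yields
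$$
\int_{D_m}\sqrt{uw_\phi}\le Ch^3\sqrt m .
$$
Summing over $m$ gives $\kappa\le CN^{-5/2}$. ∎

**Remark 2.** *The exponent comes from collective motion. Displacing one robot by a fixed fraction of its cell, with the others at rest, costs order $N^{-3}$. A slowly varying displacement moves order $N$ robots equally far at a total cost of order $N^{-4}$, which is order $N^{-5}$ per measurement.*

## VI. CONCLUSIONS

For the positive, bounded Gaussian priors of Section III, we determined the leading term of the optimal expected coverage regret in every dimension, with and without knowledge of the horizon. On an interval with a $C^3$ density, the optimal constant decreases as $N^{-5/2}$. The results are asymptotic in $T$ and give no rate for the remainder. The order of $\kappa$ for large teams in two or more dimensions remains open, as does attaining the constant with a decentralized or efficient algorithm.
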